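\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\x}{{\boldsymbol x}}
\newcommand{\n}{{\boldsymbol n}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}
\title{Multiple change point estimation in highly dependent\\ time series without linear separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample consists of a known number of segments, each generated by an unknown stationary ergodic process, and the change points between them are to be located. Existing methods require every segment to occupy a fixed fraction of the sample. We determine exactly which segment lengths allow each change point to be located with an error that is negligible relative to its two segments. This can be done almost surely if and only if no segment is negligible compared with its predecessor. It can be done in probability if and only if no distribution returns after a pause that is negligible compared with both of its occurrences, and the error is then bounded in probability. In particular, if the distributions are pairwise distinct, then any prescribed diverging lower bound on the lengths suffices. No mixing assumptions are made, and the proposed algorithm runs in nearly linear time.
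\end{abstract}

\section{Introduction}\label{sec:intro}
Locating the times at which the law of a time series changes is one of the basic tasks of statistics. In the version studied here, a sequence
$$
\x:=X_1,\dots,X_{\pi_1},\ X_{\pi_1+1},\dots,X_{\pi_2},\ \dots,\ X_{\pi_\kappa+1},\dots,X_n
$$
is made of $\kappa+1$ segments of lengths $n_1,\dots,n_{\kappa+1}$. The $k$th segment comes from an unknown stationary ergodic distribution $\rho_k$, with $\rho_k\ne\rho_{k+1}$, and the {\em change points} $\pi_1,\dots,\pi_\kappa$ have to be estimated. Dependence within and between the segments is unrestricted. The number $\kappa$ is given, since in this generality one cannot even test whether two samples have the same distribution \cite{discr}.

Khaleghi and Ryabko \cite{KR} proved that if $\pi_k=\lfloor n\theta_k\rfloor$ for fixed $0<\theta_1<\dots<\theta_\kappa<1$, then all change points can be estimated with error $o(n)$ almost surely, in time $O(\kappa^2n^2\operatorname{polylog}n)$. Thus every segment is required to have linear length. They state in their Section~3 that consistency is impossible once a segment is sublinear. There is a good reason to expect this. Frequencies in an ergodic process may converge arbitrarily slowly \cite{Shields}, so a long segment may contain stretches of length $o(n)$ that imitate any other process.

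We show that linear separation is nevertheless unnecessary, and we find the conditions that replace it. Call an estimate of $\pi_k$ consistent if its error is $o(\min\{n_k,n_{k+1}\})$. For linear lengths this is the criterion of \cite{KR}; otherwise it is more demanding. Suppose that all lengths tend to infinity. Our main result is the following characterisation, in which $c$ is an unknown positive constant.
\begin{itemize}
\item Almost sure consistency is achievable if and only if $n_{k+1}\ge c\,n_k$ for all $k$.
\item Consistency in probability is achievable if and only if
$$n_{i+1}+\dots+n_{j-1}\ge c\min\{n_i,n_j\}\quad\text{whenever $i<j$ and $\rho_i=\rho_j$.}$$
\end{itemize}
In both cases the error can be made $O_P(1)$, in time $O(n\log^3n+\kappa n\log^2n)$. The first statement contains the theorem of \cite{KR}. The condition in the second is void when no distribution occurs twice, so that, for example, a segment of length $\log\log n$ can be found between two linear ones. The algorithm needs a diverging lower bound on the lengths, which may grow arbitrarily slowly. We prove that such a bound cannot be dispensed with. We also prove that every algorithm with the guarantee of \cite{KR} fails on some problems covered by the second statement.

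For stationary ergodic segments, the case $\kappa=1$ was first solved in \cite{RR}. For unknown $\kappa$, a ranked list of candidates is constructed in \cite{KR12}, and $\kappa$ is recovered from the number of distinct distributions in \cite{KR14}. These works, and the monograph \cite{book}, assume linear lengths. Sharper results have been obtained under quantitative restrictions on the dependence. The error $O_P(1)$ for a single change was established for independent observations in \cite{Dumbgen} and under polynomial decay of correlations in \cite{BWZ}. Sublinear segments are treated for independent observations in \cite{Zou,WYR} and for regenerating Markov chains in \cite{BLM}. Those arguments use moment or concentration inequalities, which are unavailable here.

Our method compares a candidate segment only with its own prefixes and suffixes. It turns out that the analysis then needs only averages that start or end at a true change point, and the ergodic theorem controls these at all large scales at once. The other ingredients have precedents. We use the distributional distance \cite{Gray}, as in \cite{RR,KR}. The last step of the algorithm is a local re-estimation in the manner of \cite{Bai}, analysed by the classical argument about the maximum of a walk with negative drift \cite{Hinkley}. Our counterexamples insert rare long blocks into a process, a standard device in ergodic theory (see \cite{Shields}); the almost sure obstruction is closely related to the divergence of moving averages \cite{BJR}. Baire's theorem was used to prove impossibility results for ergodic processes in \cite{GL}.

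\noindent{\bf Organisation.}
Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the theorems and the algorithm. Extensions, examples and open questions follow in Sections~\ref{sec:gen}--\ref{sec:conc}. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
Observations are real-valued, $X_{a..b}$ stands for $X_a,\dots,X_b$, and logarithms are to base~2. Time intervals contain only integers. A stationary ergodic process has a two-sided stationary extension, and Birkhoff's ergodic theorem applies to this extension in both directions of time.

Let $B_1,B_2,\dots$ enumerate the half-open dyadic cubes of all dimensions. We choose the enumeration so that the dimension $d_i$ of $B_i$ is at most $i$, which is possible because infinitely many cubes have dimension one. A process distribution $\rho$ is determined by the numbers $\rho(B_i):=\rho(X_{1..d_i}\in B_i)$. The $\ell^1$ norm is denoted by $\|\cdot\|$.

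\begin{defn}[Distributional distance \cite{Gray}]
Put $\mu(\rho):=(2^{-i}\rho(B_i))_{i\ge1}$ and $d(\rho,\rho'):=\|\mu(\rho)-\mu(\rho')\|$.
\end{defn}

\begin{defn}[Empirical means]
Given $X_{1..n}$, let $D:=\lceil\log n\rceil$ and
$$
Y_t:=\big(2^{-i}\,\I\{t+d_i-1\le n,\ X_{t..t+d_i-1}\in B_i\}\big)_{i=1..D},\qquad t=1..n .
$$
The sum and the mean of an interval $(a,b]$ are $S(a,b):=\sum_{a<t\le b}Y_t$ and $\bar Y(a,b):=S(a,b)/(b-a)$.
\end{defn}
All means lie in the box $\prod_{i\le D}[0,2^{-i}]$, whose diameter is at most~1.

\section{Problem formulation}\label{sec:problem}
We use the probabilistic model of \cite{KR}. Fix $\kappa\ge1$ and a random array with $\kappa+1$ infinite rows. Row $k$ has a stationary ergodic distribution $\rho_k$, and $\rho_k\neq\rho_{k+1}$. The joint distribution of the rows is arbitrary. For a vector $\n=(n_1,\dots,n_{\kappa+1})$ of positive integers, the sample $\x$ is obtained by concatenating the first $n_k$ entries of row $k$, for $k=1..\kappa+1$. Write
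$$
\pi_k:=n_1+\dots+n_k,\qquad \pi_0:=0,\qquad n:=\pi_{\kappa+1},\qquad \Delta_k:=\min\{n_k,n_{k+1}\}.
$$
The {\em pattern} of the distributions is the partition of $1..\kappa+1$ in which $i$ and $j$ belong to the same class if and only if $\rho_i=\rho_j$.

A {\em design} is an infinite set $\cN$ of length vectors on which $\min_kn_k\to\infty$ as $n\to\infty$. Limits are taken along $\cN$, listed in order of non-decreasing $n$. The setting of \cite{KR} is that of a {\em linear design}, given by $\pi_k=\lfloor n\theta_k\rfloor$. An algorithm is a measurable map from samples to integer vectors $(\hat\pi_1,\dots,\hat\pi_\kappa)$.

\begin{defn}[Consistency]
An algorithm is strongly (respectively, weakly) consistent on $\cN$ if
$$\max_{k=1..\kappa}|\hat\pi_k-\pi_k|/\Delta_k\to0$$
almost surely (respectively, in probability).
\end{defn}

We consider a {\em growth} condition and a {\em return} condition. Each asks for a constant $c\in(0,1]$ such that, for all $\n\in\cN$,
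\begin{align}
n_{k+1}&\ge c\,n_k &&\text{for } k=1..\kappa, \tag{G}\label{G}\\
n_{i+1}+\dots+n_{j-1}&\ge c\min\{n_i,n_j\} &&\text{for all $i<j$ with $\rho_i=\rho_j$.}\tag{R}\label{R}
\end{align}
Linear designs satisfy \eqref{G}. Also, \eqref{G} implies \eqref{R}, because $\rho_i=\rho_j$ forces $j\ge i+2$.

A design may determine the change points as a function of $n$, and then an algorithm tailored to it has nothing to estimate. Necessity is therefore stated for lengths that are specified up to a factor of two:
$$
\cN^*:=\{\n':\ \text{for some $\n\in\cN$ we have } n_k/2\le n_k'\le 2n_k,\ k=1..\kappa+1\}.
$$
This is again a design, and it satisfies \eqref{G} or \eqref{R} exactly when $\cN$ does.

\section{Main results}\label{sec:main}
Algorithm~\ref{alg} below has a one-sided and a two-sided version. Its inputs are $\x$, $\kappa$ and a window length $m=m_n\ge2$. It is not told the pattern, the constant $c$, or the distances between the distributions.

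\begin{thm}\label{thm:main}
Let $\cN$ be a design, and suppose that $m_n\to\infty$ and $m_n/\min_kn_k\to0$ on $\cN$.
\begin{enumerate}
\item[(i)] Under \eqref{G}, the one-sided version of Algorithm~\ref{alg} is strongly consistent, and it satisfies $\max_k|\hat\pi_k-\pi_k|=O_P(1)$.
\item[(ii)] Under \eqref{R}, the two-sided version satisfies $\max_k|\hat\pi_k-\pi_k|=O_P(1)$. In particular, it is weakly consistent.
\end{enumerate}
\end{thm}
The single choice $m_n=\lceil\log n\rceil$ serves all linear designs, so (i) gives the conclusion of \cite[Theorem~1]{KR} with no additional information. Neither condition can be weakened.

\begin{thm}\label{thm:conv}
Fix a design $\cN$ and a pattern, and let the rows be independent.
\begin{enumerate}
\item[(i)] If \eqref{G} fails, there are binary stationary ergodic distributions with this pattern for which no algorithm is strongly consistent on $\cN^*$.
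\item[(ii)] If \eqref{R} fails, there are binary stationary ergodic distributions with this pattern for which no algorithm is weakly consistent on $\cN^*$.
\end{enumerate}
This holds even for algorithms that know $\cN$ and the distributions.
\end{thm}
Every design admits a sequence $m_n$ as in Theorem~\ref{thm:main}: take roughly the square root of the shortest segment length among its vectors of total length at least $n$. Hence, for each design and pattern, an algorithm that is strongly consistent on $\cN^*$ for all distributions with that pattern exists if and only if \eqref{G} holds. A weakly consistent one exists if and only if \eqref{R} holds.

The next result explains why the algorithm needs the input $m_n$, and why it has two versions.

\begin{thm}\label{thm:univ}
Let $\kappa=1$, and consider all pairs of distinct binary stationary ergodic distributions, with independent rows.
\begin{enumerate}
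\item[(i)] No algorithm is weakly consistent on every design for all pairs.
\item[(ii)] Suppose that an algorithm is strongly consistent on every linear design for all pairs. Then, for some pair, $\hat\pi_1/n$ does not tend to $1$ in probability on the design $(n-\lfloor\sqrt n\rfloor,\lfloor\sqrt n\rfloor)$.
\end{enumerate}
\end{thm}

The algorithm is based on the following scores.
\begin{defn}[Scores]
Let $\cL$ consist of the terms not exceeding $n$ of the sequence $\ell_0:=m$, $\ell_{s+1}:=\ell_s+1+\lfloor\ell_s/D\rfloor$. For $b-a\ge m$ define
\begin{align*}
H^+(a,b)&:=\max_{\ell\in\cL,\ \ell\le b-a}\|\bar Y(a,a+\ell)-\bar Y(a,a+m)\|,\\
H^-(a,b)&:=\max_{\ell\in\cL,\ \ell\le b-a}\|\bar Y(b-\ell,b)-\bar Y(b-m,b)\|.
\end{align*}
The one-sided version uses $H:=H^+$. The two-sided version uses $H:=\max\{H^+,H^-\}$.
\end{defn}

\begin{algorithm}[ht]
\caption{A change point estimator based on prefixes and suffixes}\label{alg}
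\begin{algorithmic}[1]
\State \textbf{input:} $\x=X_{1..n}$, number $\kappa$ of change points, window length $m\le n/(\kappa+1)$
\State $t_0\gets0$, $t_{\kappa+1}\gets n$
\State Choose $t_1,\dots,t_\kappa$ to minimise $\max_{k=1..\kappa+1}H(t_{k-1},t_k)$, subject to $t_k-t_{k-1}\ge m$ for all $k$\label{line:pilot}
\For{$k=1..\kappa$}
\State $h\gets\lfloor\frac12\min\{t_k-t_{k-1},\,t_{k+1}-t_k\}\rfloor$
\State $u\gets\bar Y(t_k-h,t_k)$, \ $v\gets\bar Y(t_k,t_k+h)$, \ $s\gets\operatorname{sign}(u-v)$ \Comment{Coordinatewise sign}
\State $\hat\pi_k\gets$ a maximiser of $\langle s,\ S(0,t)-t(u+v)/2\rangle$ over $|t-t_k|\le h$\label{line:refine}
\EndFor
\State \textbf{return:} $\hat\pi_1,\dots,\hat\pi_\kappa$ \Comment{All ties are broken lexicographically}
\end{algorithmic}
\end{algorithm}

We call the points $t_k$ {\em pilot estimates} and the intervals $(t_{k-1},t_k]$ {\em pilot segments}. The scores treat short and long prefixes alike, so a short segment is not outweighed by a long one. On the other hand, a short atypical stretch deep inside a long segment hardly affects any prefix or suffix mean. The scores therefore ignore the imitations that an ergodic process may produce. The loop then moves each pilot estimate to the point that best separates the means on its two sides.

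\noindent\textbf{Computational complexity.}
We count arithmetic operations, with $B_1,\dots,B_D$ tabulated. The sums $S(0,t)$ cost $O(nD^2)$. Since $\ell_{s+1}>(1+1/D)\ell_s$, we have $|\cL|=O(\log^2n)$. The scores thus involve $O(n\log^2n)$ norms, which can be computed and sorted in time $O(n\log^3n)$. The optimal value in Line~\ref{line:pilot} is one of these norms, and we find it by bisection.

To test a threshold $\eta$, note that $H^+(a,b)$ is non-decreasing in $b$ and $H^-(a,b)$ is non-increasing in $a$. So $H(a,b)\le\eta$ if and only if $b\le r(a)$ and $a\ge l(b)$, for tables $r,l$ computable in time $O(n|\cL|)$; in the one-sided version $l\equiv0$. A point $b$ can be reached from $0$ by $k$ admissible segments if and only if some $a\in[l(b),b-m]$ can be reached by $k-1$ segments and has $r(a)\ge b$. This is one range-maximum query, of cost $O(\log n)$. Over $O(\log n)$ thresholds the total is $O(n\log^3n+\kappa n\log^2n)$. Backtracking gives the pilot estimates, and the final loop costs $O(nD)$.

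\section{Generalisation: non-stationary segments and gradual changes}\label{sec:gen}
It is observed in \cite{KR} that consistency extends to asymptotically mean stationary (AMS) ergodic processes and to changes spread over short transition periods. Our method has similar extensions. The only property of an AMS ergodic process that we need is that the frequency of each cube converges almost surely to its probability under the asymptotic mean \cite{Gray}.

\begin{prop}\label{prop:gen}
(i) The strong consistency in Theorem~\ref{thm:main}(i) holds for AMS ergodic rows, provided that consecutive rows have different asymptotic means.

(ii) Suppose that at most $q_n=o(m_n)$ entries of $\x$ are altered arbitrarily. Then Theorem~\ref{thm:main} holds with $O_P(1+q_n)$ in place of $O_P(1)$.
\end{prop}
A gradual change is the case of (ii) in which the altered entries surround the change points.

\section{Examples}\label{sec:ex}
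The table applies Theorems~\ref{thm:main} and~\ref{thm:conv} to several designs. Different letters denote different distributions, and lengths are given up to constant factors.
\begin{center}
\begin{tabular}{llcc}
\hline
Pattern & Lengths & Strong consistency & Weak consistency\\ \hline
any & $n,\dots,n$ & yes & yes\\
$ABAB$ & $\log\log n,\ \log n,\ \sqrt n,\ n$ & yes & yes\\
$AB$ & $n,\ \sqrt n$ & no & yes\\
$ABC$ & $n,\ \log\log n,\ n$ & no & yes\\
$ABA$ & $n,\ \sqrt n,\ \sqrt n$ & no & yes\\
$ABA$ & $n,\ n/\log n,\ n$ & no & no\\ \hline
\end{tabular}
\end{center}
Only the first row is covered by \cite{KR}. In the last row, the proof of Theorem~\ref{thm:conv} shows that errors of order $n$ are unavoidable, so the impossibility asserted in \cite{KR} does hold there. Comparison with the fourth row shows that it is caused by the return of $A$. The asymmetry of \eqref{G} in time comes from the model: each segment grows at its right end, and almost sure statements depend on this coupling of the samples.

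\section{Concluding remarks}\label{sec:conc}
For a known, fixed number of changes between stationary ergodic segments, linear separation can be replaced by \eqref{G} or by \eqref{R}, according to the mode of convergence, and both conditions are exact. Necessity is a worst-case statement over the distributions with a given pattern. The tail of the $O_P(1)$ error depends on the distributions, and we have not evaluated the algorithm experimentally. It would be interesting to find the corresponding conditions when $\kappa$ grows with $n$, and to learn how far \eqref{R} can be relaxed under a given mixing rate.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof sketch]
Averages anchored at a change point are accurate (Lemma~\ref{lem:noise}). The true segmentation therefore has a small score, and so has the pilot segmentation (Lemma~\ref{lem:score}). Under \eqref{G} or \eqref{R}, an interval with a small score cannot contain a change point far from both of its ends (Lemmas~\ref{lem:G} and~\ref{lem:R}). As there are exactly $\kappa$ pilot estimates, each lies near its own change point. Lemma~\ref{lem:refine} bounds the error after re-estimation.
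\end{proof}

Let $2\delta$ be the least distance between distinct members of $\rho_1,\dots,\rho_{\kappa+1}$, so that $0<\delta\le1/2$. Put $\beta:=\delta/200$ and fix $\epsilon\in(0,\beta]$. Let $\mu_k$ consist of the first $D$ coordinates of $\mu(\rho_k)$. Throughout this subsection $n$ is so large that
\begin{equation}\label{eq:large}
1/D\le\epsilon,\qquad m\le\epsilon\min_kn_k,\qquad \|\mu_k-\mu_l\|\ge\delta\ \text{ whenever }\rho_k\ne\rho_l .
\end{equation}
Let $k(t)$ be the index of the segment containing $t$. For $a\le b$ define the noise
$$E(a,b):=\sum_{a<t\le b}(Y_t-\mu_{k(t)}),\qquad E(b,a):=-E(a,b).$$

\begin{lem}\label{lem:noise}
There are random variables $0\le T^+\le T$ with the following properties. The variable $T^+$ is almost surely finite and does not depend on $\n$, the family $T=T(\n)$ is bounded in probability, and for $k=0..\kappa+1$,
\begin{align}
\|E(\pi_k,b)\|&\le\epsilon(b-\pi_k)+T^+ &&\text{if } \pi_k\le b\le n,\label{eq:fwd}\\
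\|E(a,b)\|&\le\epsilon(b-a)+T &&\text{if } 0\le a\le\pi_k\le b\le n.\label{eq:both}
\end{align}
\end{lem}
\begin{proof}
Let $X^{(k)}$ be row $k$, and put
$$e^{(k)}_t:=\big(2^{-i}\I\{X^{(k)}_{t..t+d_i-1}\in B_i\}\big)_{i\ge1}-\mu(\rho_k).$$
By the ergodic theorem in each coordinate and dominated convergence, the averages of $e^{(k)}_t$ tend to zero in norm almost surely. Define
$$
T_k^+:=\sup_{\ell\ge0}\Big(\Big\|\sum_{t=1}^{\ell}e^{(k)}_t\Big\|-\epsilon\ell\Big),\qquad
T_k^-:=\max_{0\le\ell\le n_k}\Big(\Big\|\sum_{t=n_k-\ell+1}^{n_k}e^{(k)}_t\Big\|-\epsilon\ell\Big).
$$
Then $T_k^+$ is almost surely finite. By stationarity, $T_k^-$ is stochastically dominated by the variable $\sup_{\ell\ge0}(\|\sum_{-\ell<t\le0}e^{(k)}_t\|-\epsilon\ell)$ for the two-sided extension. This variable does not depend on $\n$, and it is finite by the ergodic theorem in reversed time. Put $T^+:=\sum_k(1+T_k^+)$ and $T:=T^++\sum_kT_k^-$. A finite sum of families bounded in probability is bounded in probability, whatever their joint law.

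Within segment $k$, the $i$th coordinate of $Y_t-\mu_k$ agrees with that of the corresponding term of $e^{(k)}$, except possibly at the last $d_i-1$ times. These exceptions contribute at most $\sum_i(i-1)2^{-i}=1$ per segment. The interval in \eqref{eq:fwd} meets each segment in a prefix, and the interval in \eqref{eq:both} meets each segment in a prefix or a suffix, possibly empty. Summing over the segments gives both bounds.
\end{proof}

\begin{lem}\label{lem:score}
Let $(a,b]$ be a pilot segment. In the one-sided version, if $T^+\le\epsilon m$, then every prefix of $(a,b]$ of length at least $m$ has mean within $10\epsilon$ of $\bar Y(a,b)$. In the two-sided version, if $T\le\epsilon m$, the same holds for prefixes and for suffixes.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:noise}, every mean entering the score of the $k$th true segment is within $2\epsilon$ of $\mu_k$. The true segmentation is admissible in Line~\ref{line:pilot}, so $H(a,b)\le4\epsilon$. For $m\le\ell\le b-a$, the largest $\ell'\le\ell$ in $\cL$ satisfies $\ell-\ell'\le\ell'/D$. Hence
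$$\|\bar Y(a,a+\ell)-\bar Y(a,a+\ell')\|\le(\ell-\ell')/\ell\le\epsilon .$$
All these prefix means, including $\bar Y(a,b)$, are therefore within $5\epsilon$ of $\bar Y(a,a+m)$. The argument for suffixes is the same.
\end{proof}

The next two lemmas establish that
\begin{equation}\label{eq:pilot}
|t_k-\pi_k|<\beta\Delta_k,\qquad k=1..\kappa .
\end{equation}
For this it suffices to show that each interval $(\pi_k-\beta\Delta_k,\pi_k+\beta\Delta_k)$ contains one of $t_0,\dots,t_{\kappa+1}$. Indeed, these $\kappa$ intervals are disjoint and contain neither $0$ nor $n$, so they must then contain $t_1,\dots,t_\kappa$ in order.

Under \eqref{G} we have $\pi_k\le\kappa c^{1-\kappa}n_k$ and $\Delta_k\ge cn_k$. Thus
\begin{equation}\label{eq:gamma}
\Delta_k\ge\gamma\pi_k,\qquad\text{where }\gamma:=c^\kappa/\kappa .
\end{equation}

\begin{lem}\label{lem:G}
Assume \eqref{G}, $\epsilon<\beta\gamma\delta/144$ and $T^+\le\epsilon m$. Then the one-sided version satisfies \eqref{eq:pilot}.
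\end{lem}
\begin{proof}
Otherwise some $\pi=\pi_k$ lies in a pilot segment $(a,b]$, at distance at least $\beta\Delta_k$ from both ends. Put $w:=\lfloor\beta\Delta_k/2\rfloor$. By \eqref{eq:large} and the bound on $\epsilon$, we have $w\ge\beta\Delta_k/3\ge m$. Consider the second difference
$$\Gamma:=S(a,\pi+w)-2S(a,\pi)+S(a,\pi-w).$$
All three prefixes have length at least $m$. Subtracting from each sum its length times $\bar Y(a,b)$ leaves $\Gamma$ unchanged. Lemma~\ref{lem:score} therefore gives $\|\Gamma\|\le40\epsilon(\pi-a)\le40\epsilon\pi$. On the other hand,
$$\Gamma=w(\mu_{k+1}-\mu_k)+E(0,\pi+w)-2E(0,\pi)+E(0,\pi-w).$$
By \eqref{eq:fwd}, the noise terms have total norm at most $4\epsilon\pi+4T^+\le8\epsilon\pi$. So $w\delta\le48\epsilon\pi$. Since $w\ge\beta\gamma\pi/3$ by \eqref{eq:gamma}, this contradicts the bound on $\epsilon$.
\end{proof}

\begin{lem}\label{lem:R}
Assume \eqref{R}, and put $\Lambda:=(1+2/c)^\kappa$. If $\epsilon\le\beta/\Lambda$ and $T\le\epsilon m$, then the two-sided version satisfies \eqref{eq:pilot}.
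\end{lem}
\begin{proof}
Since $m\le\beta\Delta_k$, it suffices to show that, for a pilot segment $(a,b]$, there is no change point in $[a+m,b-m]$. Suppose that the change points in this interval are $\pi_i,\dots,\pi_{j-1}$, with $i<j$. They cut $(a,b]$ into pieces $I_i,\dots,I_j$.

\noindent\textbf{Step 1.} For $i<l<j$, the piece $I_l$ is segment $l$. For $l\in\{i,j\}$, it is either contained in segment $l$, or it consists of that whole segment and fewer than $m$ other points. In all cases $m\le|I_l|\le2n_l$, and by \eqref{eq:large} at most a fraction $\epsilon$ of $I_l$ lies outside segment $l$. Each piece has a change point as an endpoint. So, by \eqref{eq:both}, its mean satisfies
\begin{equation}\label{eq:piece}
\|\bar Y(I_l)-\mu_l\|\le3\epsilon .
\end{equation}
Now $I_i$ is a prefix and $I_j$ is a suffix of $(a,b]$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:ends}
\|\mu_i-\bar Y(a,b)\|\le13\epsilon,\qquad\|\mu_j-\bar Y(a,b)\|\le13\epsilon .
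\end{equation}
As $26\epsilon<\delta$, we obtain $\rho_i=\rho_j$. For pairwise distinct distributions this is already a contradiction.

\noindent\textbf{Step 2.} Call $I_l$ {\em foreign} if $\rho_l\ne\rho_i$. The piece $I_{i+1}$ is foreign, and the two end pieces are not. Let $I_f$ be a longest foreign piece. We claim that $I_f$ lies in a prefix or a suffix of $(a,b]$ of length at most $\Lambda|I_f|$.

Start with $J:=I_f$. As long as $J$ contains neither end piece, enlarge it by one adjacent piece, as follows. If an adjacent piece is foreign, add it; its length is at most $|I_f|\le|J|$. Otherwise the two adjacent pieces $I_p,I_q$ have $\rho_p=\rho_q$, and $|J|=n_{p+1}+\dots+n_{q-1}$. By \eqref{R}, $\min\{n_p,n_q\}\le|J|/c$. So one of the two pieces has length at most $2|J|/c$, and we add that piece. Each step multiplies $|J|$ by at most $1+2/c$, and there are at most $\kappa$ steps. This proves the claim.

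\noindent\textbf{Step 3.} It follows that $I_f$ is the difference of two prefixes, or of two suffixes, whose lengths are between $m$ and $\Lambda|I_f|$. Lemma~\ref{lem:score} gives $\|\bar Y(I_f)-\bar Y(a,b)\|\le20\Lambda\epsilon$. With \eqref{eq:piece} and \eqref{eq:ends}, we get
$$\delta\le\|\mu_f-\mu_i\|\le(3+20\Lambda+13)\epsilon\le36\beta<\delta,$$
a contradiction.
\end{proof}

\begin{lem}\label{lem:refine}
Assume \eqref{eq:pilot}. Fix $k$, and suppose that, for some $\tau\in[0,\beta\Delta_k]$,
\begin{equation}\label{eq:local}
\|E(\pi_k,t)\|\le\epsilon|t-\pi_k|+\tau\qquad\text{whenever }|t-\pi_k|\le\Delta_k .
\end{equation}
Then $|\hat\pi_k-\pi_k|\le4\tau/\delta$.
\end{lem}
\begin{proof}
Let $h,u,v,s$ be as in the $k$th iteration of the algorithm. By \eqref{eq:pilot}, the length of the $l$th pilot segment differs from $n_l$ by at most $2\beta n_l$. Also $\Delta_k\ge m/\epsilon\ge400$. Hence $\Delta_k/3\le h\le0.6\Delta_k$. The search window thus contains $\pi_k$ and lies within distance $\Delta_k$ of it.

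The interval defining $u$ has at most $\beta\Delta_k$ points outside segment $k$. By \eqref{eq:local}, its noise has norm at most $2(\epsilon\Delta_k+\tau)\le4\beta\Delta_k$. Therefore $\|u-\mu_k\|\le15\beta<\delta/10$, and likewise $\|v-\mu_{k+1}\|<\delta/10$. With $z:=(u+v)/2$ we have $\langle s,u-z\rangle=-\langle s,v-z\rangle=\|u-v\|/2\ge0.4\delta$. Consequently,
$$\langle s,\mu_k-z\rangle\ge0.3\delta,\qquad\langle s,\mu_{k+1}-z\rangle\le-0.3\delta .$$
Let $F$ be the function maximised in Line~\ref{line:refine}. On either side of $\pi_k$ in the window,
$$F(t)-F(\pi_k)\le-(0.3\delta-\epsilon)|t-\pi_k|+\tau\le-\tfrac\delta4|t-\pi_k|+\tau .$$
The left side is non-negative at $t=\hat\pi_k$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon$ as in Lemma~\ref{lem:G} for (i), or as in Lemma~\ref{lem:R} for (ii). On the event $\{T\le\epsilon m\}$, that lemma gives \eqref{eq:pilot}, and \eqref{eq:both} gives \eqref{eq:local} with $\tau=T\le\beta\Delta_k$. By Lemma~\ref{lem:refine}, for all large $n$ and all $y>0$,
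$$\PP\Big(\max_k|\hat\pi_k-\pi_k|>y\Big)\le\PP\big(T>\min\{\delta y/4,\ \epsilon m_n\}\big).$$
Since $T=O_P(1)$ and $m_n\to\infty$, both $O_P(1)$ statements follow.

It remains to prove strong consistency in (i). Almost surely, $T^+\le\epsilon m_n$ for all large $n$, and then \eqref{eq:pilot} holds. For $t<\pi_k$, write $E(\pi_k,t)=E(0,t)-E(0,\pi_k)$. By \eqref{eq:fwd}, this has norm at most $2\epsilon\pi_k+2T^+\le4\epsilon\pi_k$. For $t\ge\pi_k$, apply \eqref{eq:fwd} directly. Thus \eqref{eq:local} holds with $\tau=4\epsilon\pi_k\le4\epsilon\Delta_k/\gamma\le\beta\Delta_k$. By Lemma~\ref{lem:refine},
$$\limsup\ \max_k|\hat\pi_k-\pi_k|/\Delta_k\le16\epsilon/(\gamma\delta)\quad\text{a.s.}$$
Now let $\epsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
The proof of strong consistency uses only \eqref{eq:fwd} and the finiteness of $T^+$. Both follow from the convergence of frequencies along each row, with $\rho_k$ replaced by its asymptotic mean. This gives (i).

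Altering one entry changes the vectors $Y_t$ by at most $\sum_id_i2^{-i}\le2$ in total norm. So \eqref{eq:fwd} and \eqref{eq:both} hold with $T^++2q_n$ and $T+2q_n$. These are $o(m_n)$ almost surely and in probability, respectively, and the preceding proof gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
We use the following {\em planting} construction. Take a two-sided binary stationary ergodic process $Z^0$, called the base. For $r\ge1$ take a length $g_r$, a probability $p_r$, and a law $Q_r$ on $\{0,1\}^{g_r}$, where $\sum_rp_rg_r<\infty$. For $t\in\mathbb Z$, draw marks $\xi_{r,t}\sim\text{Bernoulli}(p_r)$ and words $W_{r,t}\sim Q_r$, independently of each other and of the base. Obtain $Z^r$ from $Z^{r-1}$ by writing $W_{r,t}$ on $(t,t+g_r]$ whenever $\xi_{r,t}=1$. Where such intervals overlap, the largest $t$ has priority.

By the Borel--Cantelli lemma, each site is overwritten finitely often, so there is a limit $Z^\infty$. It is a stationary function of an ergodic process and an independent i.i.d.\ process, and hence it is stationary ergodic. For any interval of length $L$, a union bound gives
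\begin{equation}\label{eq:plant}
\PP(Z^\infty\ne Z^r\text{ somewhere on the interval})\le\sum_{s>r}p_s(L+g_s-1).
\end{equation}

In this subsection the base is identically $1$ and $\sum_rp_rg_r\le1/4$, so that $\PP(Z^\infty_1=1)\ge3/4$. One class of the pattern receives the law of $Z^\infty$. The other classes receive i.i.d.\ Bernoulli laws with distinct parameters in $[0,1/2)$. The distributions then have exactly the required pattern.

\begin{proof}[Proof of (i)]
There is a $k$ with $\inf_{\cN}n_{k+1}/n_k=0$. Choose vectors $\n^{(r)}\in\cN$ such that $\ell_r:=n^{(r)}_k$ and $g_r:=n^{(r)}_{k+1}$ satisfy $g_r/\ell_r\le2^{-r-2}$. Plant all-zero words with $p_r:=1/\ell_r$. Give the class of $k$ the law of $Z^\infty$, and give the class of $k+1$ the zero process.

The events that $\xi_{r,u}=1$ for some $u\in(\ell_r,3\ell_r/2]$ are independent, and their probabilities tend to $1-e^{-1/2}$. Almost surely, infinitely many of them occur in row $k$. For such $r$ and $u$, replace entries $k$ and $k+1$ of $\n^{(r)}$ by either $(u,2g_r)$ or $(u+g_r,g_r)$. Both vectors belong to $\cN^*$, and they produce the same sample. Their $k$th change points differ by $g_r$, and both have $\Delta_k\le2g_r$. So any algorithm has $|\hat\pi_k-\pi_k|\ge\Delta_k/4$ for one of them.
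\end{proof}

\begin{proof}[Proof of (ii)]
Fix $i<j$ in one class for which \eqref{R} fails for every $c$. For $\n\in\cN$ put
$$g:=n_{i+1}+\dots+n_{j-1},\qquad \ell:=4\lfloor\min\{n_i,n_j\}/8\rfloor .$$

\noindent\textbf{Step 1: the distributions.} Along some sequence in $\cN$ we have $g/\ell\to0$. On that sequence $n\to\infty$, and so $g\to\infty$. We may therefore choose vectors $\n^{(r)}$, of total lengths $N_r$, with $g_{r+1}\ge N_r$ and $\sqrt{g_r/\ell_r}\le2^{-r-2}$. Put $p_r:=(g_r\ell_r)^{-1/2}$. Then $p_rg_r\le2^{-r-2}$ and $p_r\ell_r\to\infty$.

First assign the Bernoulli laws to the classes other than that of $i$. Define $Q_r$ recursively as the law of a concatenation of independent words of lengths $n^{(r)}_l$, $i<l<j$. Word $l$ has the law of a block of $Z^{r-1}$ if $l$ is in the class of $i$, and is drawn from $\rho_l$ otherwise. Finally, give the class of $i$ the law of $Z^\infty$. By \eqref{eq:plant}, this law is within $2^{-r}$ in total variation of that of $Z^{r-1}$ on blocks of length at most $g_r$. It is also within $2^{-r}$ of that of $Z^r$ on blocks of length at most $N_r$.

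\noindent\textbf{Step 2: comparison with a planted word.} Fix $r$, and omit it from $\n,g,\ell,p$. For $t\in I:=(n_i,n_i+\ell]$, replace $(n_i,n_j)$ by $(t,n_i+n_j-t)$. The resulting vector is in $\cN^*$. Its segments $i..j$ form a block of length $L:=n_i+g+n_j$ whose position does not depend on $t$. Let $P_t$ be the law of this block. The rest of the sample is independent of the block, and its law does not depend on $t$. So $\hat t:=\hat\pi_i-\pi_{i-1}$ is a randomised estimator of $t$ based on the block.

Let $V_t$ be $Z^r_{1..L}$ with $W_{r,t}$ written on $(t,t+g]$. The symbol $Z^r_s$ depends only on marks and words with time index in $[s-g,s-1]$. Hence $Z^r_{1..t}$, $W_{r,t}$ and $Z^r_{t+g+1..L}$ are independent. By Step~1, the law of $V_t$ is within $(\kappa+1)2^{-r}$ of $P_t$ in total variation.

Let $P_t'$ be the conditional law of $Z^r_{1..L}$ given $\xi_{r,t}=1$. Setting this mark to $1$ turns $Z^r_{1..L}$ into $V_t$, unless there is a mark of stage $r$ in $(t,t+g)$. The exception has probability at most $pg$. Thus $P_t$ and $P_t'$ are within $(\kappa+2)2^{-r}$ in total variation.

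\noindent\textbf{Step 3: the word cannot be singled out.} Apply the estimator to the unconditioned block $Z^r_{1..L}$. Then
$$
\frac1\ell\sum_{t\in I}P_t'(|\hat t-t|\le\ell/8)=\frac1{p\ell}\,\EE\sum_{t\in I}\xi_{r,t}\,\I\{|\hat t-t|\le\ell/8\}.
$$
Split $I$ into four equal intervals. The points within $\ell/8$ of $\hat t$ meet at most two of them. The number of marks in each is binomial with mean $p\ell/4\to\infty$, so its ratio to $p\ell$ tends to $1/4$ in $L^1$. The right side is therefore at most $1/2+o(1)$ as $r\to\infty$.

By Step~2, for each $r$ there is a vector in $\cN^*$, of total length $N_r$, for which $\PP(|\hat\pi_i-\pi_i|>\ell_r/8)\ge1/2-o(1)$. Since $\Delta_i\le g_r=o(\ell_r)$, the algorithm is not weakly consistent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}
The binary stationary distributions form a compact metrisable convex set in the weak topology, without isolated points. The ergodic ones form a dense $G_\delta$ subset \cite{Partha}. Stationary Markov chains of finite order that give positive probability to every word are ergodic. They are dense as well: mix a given distribution with a small amount of fair coin tossing, and take a Markov approximation of high order.

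\begin{lem}\label{lem:baire}
Let $\phi_{M,n}:\{0,1\}^n\to\{0,1\}$ be given for $1\le M\le n$. Suppose that for every ergodic $\rho$ other than the zero process there is an $M$ with $\EE_\rho\phi_{M,n}\le1/100$ for all $n\ge M$. Then there are an $M$ and a non-empty open set $U$ of stationary distributions with the following property. If $Z,Z'$ are independent with laws $\rho,\rho'\in U$, then for all large $n$,
\begin{equation}\label{eq:baire}
\frac1n\sum_{u=1}^n\EE\,\phi_{M,n}(Z_{1..u}Z'_{1..n-u})\le\frac1{50}.
\end{equation}
\end{lem}
\begin{proof}
The sets $C_M:=\{\rho:\EE_\rho\phi_{M,n}\le1/100\text{ for all }n\ge M\}$ are closed, and their union is comeagre. By Baire's theorem, some $C_M$ contains a non-empty open set $U$, which we may take to be convex.

Concatenate independent blocks of length $n$, drawn alternately from $\rho$ and $\rho'$, and shift the result by a uniform element of $0..2n-1$. The resulting law $\rho^{(n)}$ is stationary and converges to $(\rho+\rho')/2\in U$. So $\rho^{(n)}\in C_M$ for large $n$. For each $u=1..n$, one of the $2n$ shifts makes the first $n$ symbols distributed as $Z_{1..u}Z'_{1..n-u}$. The left side of \eqref{eq:baire} is therefore at most $2\EE_{\rho^{(n)}}\phi_{M,n}$.
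\end{proof}

\begin{proof}[Proof of (i)]
Suppose that $\hat\pi$ is such an algorithm, and put $\phi_{M,n}(y):=\I\{\hat\pi(0^My)>2M\}$. The hypothesis of Lemma~\ref{lem:baire} holds. Otherwise, for some $\rho$ and every $M$, we could choose $n(M)\ge M$ with $\EE_\rho\phi_{M,n(M)}>1/100$, and consistency would fail on the design $\{(M,n(M)):M\ge1\}$.

Take $M$ and $U$ from the lemma, and choose distinct Markov chains $\rho,\rho'\in U$ of the kind described above. The ratio $\rho(0^My)/\rho(y)$ takes finitely many values as $y$ ranges over all words, so it is bounded below by some $\alpha>0$. Consistency on the design $\{(M+u,n-u):n/4\le u\le3n/4\}$ gives, uniformly over these $u$,
$$
\PP\big(\hat\pi(0^MZ_{1..u}Z'_{1..n-u})\le2M\big)\le\alpha^{-1}\,\PP\big(\hat\pi(Z_{1..M+u}Z'_{1..n-u})\le2M\big)\to0 .
$$
The left side of \eqref{eq:baire} is then at least $1/2-o(1)$, a contradiction.
\end{proof}

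\begin{proof}[Proof of (ii)]
Put $s_n:=\lfloor\sqrt n\rfloor$. Suppose that $\hat\pi/n\to1$ in probability on the design $(n-s_n,s_n)$ for all pairs. We find a linear design on which $\hat\pi$ is not strongly consistent.

Lemma~\ref{lem:baire} applies to $\phi_n(y):=\I\{\hat\pi(y_{1..n-s_n}0^{s_n})\le0.9n\}$, which does not depend on $M$. Choose two distinct ergodic laws in $U$. Let $Z$ have the first law. Let $Z'$ be independent of $Z$ and obtained by planting zero words on a base with the second law, using
$$N_r:=4^{r+r_0},\qquad p_r:=1/N_r,\qquad g_r:=2\sqrt{N_r}.$$
Here $\sum_rp_rg_r=2^{1-r_0}$. By \eqref{eq:plant}, for large $r_0\ge3$ the law of $Z'$ lies in $U$ and differs from that of $Z$.

Draw $\theta$ uniformly from $[1/4,3/4]$, independently, and let $\x^{(n)}:=Z_{1..\lfloor\theta n\rfloor}Z'_{1..n-\lfloor\theta n\rfloor}$. Call $n$ {\em exposed} if $\phi_n(\x^{(n)})=0$. Each value of $\lfloor\theta n\rfloor$ has probability at most $2/n$. So, by \eqref{eq:baire}, every large $n$ is exposed with probability at least $24/25$. By Markov's inequality and Fatou's lemma, the following event $\Omega_0$ has probability at least $23/25$: for infinitely many $r$, at least half of the integers in $(N_r,2N_r]$ are exposed.

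Put $v_n:=n-s_n-\lfloor\theta n\rfloor$. Let $A_v$ be the event that, for some $r$, we have $\xi_{r,v}=1$ and there is an exposed $n\in(N_r,2N_r]$ with $v_n=v$. For such an $n$, the last $s_n$ symbols of $\x^{(n)}$ are zeros, because $s_n\le g_r$ and only zeros are planted. Hence $\hat\pi(\x^{(n)})>0.9n$.

Let $\mathcal F_v$ be generated by $\theta$, $Z$, the base, and the marks with time index less than $v$. The event that $v_n=v$ and $n$ is exposed belongs to $\mathcal F_v$, and $A_v\in\mathcal F_{v+1}$. The number $v_n$ exceeds $(1-\theta)n-\sqrt n$ by an amount in $[0,2)$, and this function has slope at least $1/5$ for $n\ge100$. So each $v$ equals $v_n$ for at most ten such $n$. The marks at time $v$ are independent of $\mathcal F_v$, and therefore
$$
\sum_v\PP(A_v\mid\mathcal F_v)\ge\frac1{10}\sum_rp_r\,\#\{n\in(N_r,2N_r]:n\text{ is exposed}\}.
$$
The right side is infinite on $\Omega_0$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_v$ occur almost surely on the event where the left side is infinite. Thus, with positive probability, $\hat\pi(\x^{(n)})>0.9n$ for infinitely many $n$. By Fubini's theorem the same is true for some fixed $\theta\le3/4$, and strong consistency fails on that linear design.
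\end{proof}

\end{document}
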